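\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Sum}{\mathrm{S}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
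\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\nub}{\bm{\nu}}
\newcommand{\lamb}{\bm{\lambda}}
\newcommand{\etab}{\bm{\eta}}

\title{\LARGE\bf Additive Communication Cost of Smooth Convex Constraints in Distributed Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many bits a network must exchange to solve a smooth strongly convex problem in $d$ variables under $m\le d$ constraints. The constraints may be linear equalities or smooth convex inequalities, local or coupled. A compressor is designed for them: it scalarizes the constraint gradients along shared random directions and keeps only a metric on the multipliers. With high probability, a saddle-point algorithm built on this compressor converges linearly and reaches accuracy $\epsilon$ with $\Ot((d\sqrt\kappa+m^2)\log(1/\epsilon))$ bits per link, where $\kappa$ is the condition number of the Lagrangian at an optimal multiplier. The algorithm needs the existence of a KKT point and known bounds on the data, but no rank condition or error bound. The conditioning of the constraints enters only through logarithms. Lower bounds are given for algorithms that exchange whole Lagrangian gradients and linearized constraint values. For $\kappa\le d^2$ and accuracy of order $d^{-1/2}$, such algorithms must transmit $\Omega(d\sqrt\kappa+m^2)$ numbers, and $\Omega(md)$ numbers if they are deterministic.
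\end{abstract}

\section{Introduction}
In sensor networks, power systems and federated learning, agents minimize a sum of private functions over links of limited capacity. The amount of information that they must exchange has been studied since \cite{TL}. Without constraints, a smooth strongly convex problem with condition number $\kappa$ is solved to accuracy $\epsilon$ by summing $\Oc(\sqrt\kappa\log(1/\epsilon))$ gradients over the network \cite{Nes,Sca}. In dimension $d$, this amounts to about $d\sqrt\kappa$ numbers per link for each digit of accuracy.

The known methods for constrained problems multiply this cost by a further factor. For linear equalities, the optimal decentralized first-order methods pay the square root of a condition number of the constraint matrices \cite{Yar1,Yar2}. For nonlinear inequalities, recent distributed algorithms have sublinear rates \cite{XX,Ran}, and linear rates are obtained under metric regularity assumptions, verified for instance for polyhedral constraints \cite{YX}. Centralized methods avoid these restrictions, but pay for the number $m$ of constraints. The method of \cite{ZL} evaluates the whole Jacobian $\Oc(\sqrt\kappa\log(1/\epsilon))$ times. The method of \cite{Xu} uses cutting planes on the multipliers and $\Oc(m\sqrt\kappa\log^3(1/\epsilon))$ gradients; see also \cite{FG}. Run over a network, the methods of \cite{ZL,Xu} transmit about $md\sqrt\kappa$ numbers, up to logarithms.

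Compression is the usual way to shorten messages. The scalarized communication of \cite{WRYS} sends one inner product per round, and the spatio-temporal (ST) compressors of \cite{ST} place it in one class with quantizers and sparsifiers. Ren, Wang, Wu and Shi \cite{RWWS} study the linear convergence of ST compressed saddle-point algorithms under local and coupled linear equalities; see also \cite{Duan}. Their compressors do not depend on the constraints, and they ask for compressors designed for constrained problems. Bit complexity bounds are also known for linear systems, regression and linear programs \cite{VWW,Gha}. To the best of our knowledge, no earlier bound for nonlinear constraints separates the cost of the constraints from both $d$ and $\kappa$.

In this paper, we design such a compressor and obtain such a bound. There are two contributions.

First, we solve problems with $m\le d$ smooth convex constraints, local or coupled, using
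\[
\Ot\big((d\sqrt\kappa+m^2)\log(1/\epsilon)\big)
\]
bits per link, with high probability (Theorem \ref{th:up}). Here $\kappa$ refers to the Lagrangian at an optimal multiplier, as in \cite{ZL}. We assume a KKT point, known bounds on the data and common randomness. Thus up to $d^{1/2}\kappa^{1/4}$ constraints can be imposed at the communication cost of unconstrained accelerated gradient descent, apart from logarithms. The number of network-wide summations is $\Ot(\sqrt\kappa\log(1/\epsilon))$ for every $m$.

Second, we show that $d\sqrt\kappa+m^2$ is the right order, up to logarithms, among algorithms that exchange whole Lagrangian gradients and linearized constraint values, when $\kappa\le d^2$ and $\epsilon$ is of order $d^{-1/2}$ (Theorem \ref{th:low}). In this class, an algorithm that is deterministic, or that sends a $d$-vector with every query, must transmit $\Omega(d\sqrt\kappa+dm)$ numbers. Our bound therefore cannot be reached just by reducing the number of gradient queries. For example, if $\kappa=d$ and $m=d^{3/4}$, then $md\sqrt\kappa=d^{9/4}$ and $dm=d^{7/4}$, while our bound is $d^{3/2}$.

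For linear constraints, one random sketch of the constraint matrix is a preconditioner for the whole run \cite{RT,PW}. The difficulty with nonlinear constraints is that the Jacobian moves, and a full sketch at each step would cost $m^2\sqrt\kappa$ numbers per digit. We use an accelerated method with momentum at all dyadic time scales. Its analysis has enough slack to retain the changes of the Jacobian in a metric on the multipliers, and a determinant then bounds the total size of all sketches.

Several ingredients come from other work. Tying an iterate to several earlier ones, in order to amortize the learning of a changing matrix, is used for matrix games in \cite{KOS}. Doubling the size of a sketch appears in \cite{LP}, and modular encoding in \cite{KM,Dav}. The multiplier update is an optimistic follow-the-regularized-leader step \cite{RS}, and determinant potentials are standard in online learning \cite{HAK}. The lower bounds adapt the Wishart argument of \cite{BHSW} and the resisting oracles of \cite{Nem,OX}.

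\emph{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\xb\|_\Qb^2=\xb^\top\Qb\xb$. The $j$-th largest singular value is $\sigma_j(\cdot)$, which is zero when $j$ exceeds the rank. The symbol $[\ab;\bb]$ stacks two columns, $\Fb'$ is the Jacobian of $\Fb$, and $\Pi$ is the projection onto the unit ball. The notation $\Ot$ hides a polynomial in $\log(2ndm\kappa\Gamma/\delta)$ and $\log\log(4/\epsilon)$. Here $n$ is the number of agents, $\delta$ is the failure probability and $\Gamma$ is defined in \eqref{eq:kg}.

\section{Problem Formulation}
\subsection{Constrained Distributed Optimization}
Let $n$ agents communicate over a fixed, connected, undirected graph $\mathrm G$. Agent $i$ holds differentiable functions $f_i:\R^d\to\R$ and $\gb_i:\R^d\to\R^m$, where $m\ge1$. Given a closed convex cone $\mathcal K\subset\R^m$, every agent must find the solution of
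\begin{equation}\label{eq:P}
\min_{\xb\in\R^d}\ f(\xb):=\sum_{i=1}^nf_i(\xb)\qquad
\mathrm{s.t.}\quad \gb(\xb):=\sum_{i=1}^n\gb_i(\xb)\in-\mathcal K .
\end{equation}
This contains the following cases and their mixtures.
\begin{itemize}
\item[P1)] Local constraints. Each row of $\gb$ belongs to one agent, and the others contribute zero to it. Then $m$ is the total number of local constraints.
\item[P2)] Coupled constraints. Every agent may contribute to every row.
\end{itemize}
Affine $\gb_i$ and $\mathcal K=\{\zero\}$ give the two problems of \cite{RWWS}, and $\mathcal K=\R^m_+$ gives inequalities. Let $\mathcal K^*$ be the dual cone, $\LL(\xb,\nub):=f(\xb)+\nub^\top\gb(\xb)$ and $\Fb:=[f;\gb]$.

\begin{assumption}\label{as:1}
The agents know positive constants $\mu,L,R,B,H$ for which the following hold.
\begin{itemize}
\item[i)] $\LL(\cdot,\nub)$ is convex for every $\nub\in\mathcal K^*$.
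\item[ii)] There is a KKT pair $(\xb^*,\nub^*)$, that is, $\nabla_\xb\LL(\xb^*,\nub^*)=\zero$, $\gb(\xb^*)\in-\mathcal K$, $\nub^*\in\mathcal K^*$ and $\nub^{*\top}\gb(\xb^*)=0$. It satisfies $\|\xb^*\|\le R$ and $\|[1;\nub^*]\|\le B$.
\item[iii)] $\LL(\cdot,\nub^*)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\item[iv)] $\Fb'$ is $H$-Lipschitz, $\|\Fb'(\zero)\|\le HR$ and $\|\Fb(\zero)\|\le HR^2$.\hfill$\square$
\end{itemize}
\end{assumption}

We set
\begin{equation}\label{eq:kg}
\kappa:=L/\mu\ge1,\qquad \Gamma:=HB/\mu\ge1 .
\end{equation}
The assumption concerns only the sums $f$ and $\gb$, and the multiplier need not be unique. For linear equalities $\Ab\xb=\bb$, the number $\kappa$ is the condition number of $f$. In that case some multiplier has norm at most $\|\nabla f(\xb^*)\|$ divided by the smallest nonzero singular value of $\Ab$. The conditioning of $\Ab$ thus affects only $\Gamma$.

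We count communication only. Local computation is exact, and the agents have a common source of randomness independent of the data.

\subsection{The Compressors}
All communication uses one operation, with parameters $\xi\in(0,1)$ and $U\ge1$. Put
\[
\Delta:=\frac{\xi}{n\sqrt{(m+1)d}},\qquad N:=2\big\lceil 300\sqrt d\,U/\Delta+n\big\rceil+1,\qquad \mathsf b:=\lceil\log_2N\rceil .
\]

\begin{definition}[Modular sum]\label{def:sum}
Let $\pb=\sum_i\pb_i$ be an array with at most $(m+1)d$ entries, where agent $i$ holds $\pb_i$. Each agent rounds the entries of $\pb_i/\Delta$ to the nearest integers. These are added modulo $N$ along a breadth-first spanning tree, and the total is sent back along the tree. Every agent takes the representatives in $(-N/2,N/2)$ and multiplies them by $\Delta$. The result is denoted by $\Sum(\pb)$.\hfill$\square$
\end{definition}

We call the sum \emph{in range} if all entries of $\pb$ have absolute value at most $300\sqrt d\,U$. The integer total then lies in $(-N/2,N/2)$ entrywise and is recovered exactly. Hence
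\begin{equation}\label{eq:err}
\|\Sum(\pb)-\pb\|\le\xi ,
\end{equation}
however large the $\pb_i$ are. All agents obtain the same result. A sum with $e$ entries costs at most $2\mathsf be$ bits per link. If a link carries one $\mathsf b$-bit symbol per round, pipelining completes the sum in at most $2(e+\mathrm{diam}\,\mathrm G)$ rounds.

The next compressor acts on a matrix $\Db=\sum_i\Db^{(i)}\in\R^{(m+1)\times d}$, where agent $i$ holds $\Db^{(i)}$. It enlarges a common positive definite matrix $\Qb$ so that a constant multiple of it dominates $\Db\Db^\top$.

\begin{definition}[Jacobian compressor]\label{def:C}
Let $q_0\ge32$ be a multiple of $16$. For $q=q_0,2q_0,4q_0,\dots$, perform the following trial.
\begin{itemize}
\item[i)] If $q<d$, draw a fresh common matrix $\Om\in\R^{d\times q}$ with independent $\mathcal N(0,1/q)$ entries. Otherwise let $\Om=\Ib_d$.
\item[ii)] Compute $\Yb=\Sum(\Qb^{-1/2}\Db\Om)$. Stop if $q\ge d$ or $\sigma_{q/16}(\Yb)\le1$.
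\end{itemize}
Let $\Yb$ come from the last trial and $\overline\Yb$ from the one before it, with $\overline\Yb=\zero$ if there is only one trial. The output is
\[
\Cb(\Qb,\Db):=\Qb^{1/2}\big(\Ib+\Yb\Yb^\top+\overline\Yb\,\overline\Yb^\top\big)\Qb^{1/2}\succeq\Qb .
\]
\end{definition}

\begin{lemma}\label{lem:C}
Let $\Qb^+=\Cb(\Qb,\Db)$. There are at most $2+\log_2d$ trials, and the total number of transmitted columns is at most
\begin{equation}\label{eq:cols}
\min\big\{3d,\ q_0+64\log_2(\det\Qb^+/\det\Qb)\big\}.
\end{equation}
Suppose that $\xi\le1/22$ and $\|\Qb^{-1/2}\Db\|\le80U$, and fix $\lamb^*\in\R^{m+1}$. Then, with probability at least $1-10e^{-q_0/32}$,
\begin{align}
\|\Db^\top\lamb\|&\le22\|\lamb\|_{\Qb^+}\quad\text{for all }\lamb\in\R^{m+1},\label{eq:C1}\\
\|\lamb^*\|^2_{\Qb^+}&\le(1+4\xi^2)\|\lamb^*\|_\Qb^2+16\|\Db^\top\lamb^*\|^2,\label{eq:C2}\\
\|\Qb^+\|&\le(1+4\xi^2)\|\Qb\|+36d\|\Db\|^2.\label{eq:C3}
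\end{align}
\end{lemma}

\begin{remark}\rm
A column of $\Db\Om$ scalarizes each row of $\Db$ along a common vector, as in \cite{WRYS}. A filter driven by an ST compressor eventually reconstructs its input. Definition \ref{def:C} stops as soon as the metric is adequate, which can be long before $\Db$ could be reconstructed.\hfill$\square$
\end{remark}

\section{Main Results}
\subsection{Compressed Distributed Optimization with Convex Constraints}
Let $\ell$ be the least positive integer with $2^{\ell-1}\ge2^{15}\ell^{3/2}\sqrt\kappa$, and set
\begin{equation}\label{eq:par}
T:=2^{\ell-1},\quad W:=T/40,\quad \theta:=12\sqrt{\kappa\ell},\quad \xi:=1/T,\quad U:=T+\Gamma .
\end{equation}
Then $T=\Oc(\sqrt\kappa\log^{3/2}(2\kappa))$ and $\mathsf b=\Oc(\log(2ndm\kappa\Gamma))$. The numerical constants are not optimized. For $0\le r<t\le T$, define the weights
\begin{equation}\label{eq:w}
w_{rt}:=\frac W\ell\,\mathbf 1\{t-r\text{ is a power of two dividing }t\}+(W+r)\,\mathbf 1\{t-r=1\},
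\qquad M_t:=1+\sum_{r<t}w_{rt},
\end{equation}
where $1$ counts as a power of two. Let $t^-$ be $t$ minus the largest power of two dividing $t$.

The algorithm runs in stages $s=0,1,\dots$. Stage $s$ receives a center $\xb^s$, a matrix $\Qb_{-1}\succeq\Ib$ and a vector $\hat\hb\in\R^{m+1}$, which are $\zero$, $\Ib$ and $\zero$ when $s=0$. It works with the rescaled data
\[
R_s:=2^{-s}\sqrt\kappa R,\qquad \hb(\ub):=\frac{B}{\mu R_s^2}\Fb(\xb^s+R_s\ub),\qquad \Jb:=\hb',
\]
and uses $q_0:=16\lceil2\ln(40T(s+1)^2/\delta)\rceil$ in Definition \ref{def:C}. It starts from $\ub_0=\yb_0=\zb_0=\zero$, $\cb_0=\zero$ and
\[
\Db_0:=\Jb(\zero),\qquad \Qb_0:=\Cb(\Qb_{-1},\Db_0/\theta),
\]
\[
\Lambda:=\big\{\lamb=[1;\nub]/B:\ \nub\in\mathcal K^*,\ \|\lamb\|\le1,\ \|\lamb\|_{\Qb_0}\le3\big\}.
\]
The algorithm halts if $\Lambda$ is empty. Write $\Sum_0(\pb):=\Qb_0^{1/2}\Sum(\Qb_0^{-1/2}\pb)$ and $\hb_t(\zb):=\hb(\yb_t)+\Jb(\yb_t)(\zb-\yb_t)$. For $t=1,\dots,T$, the Jacobian-Compressed Saddle-Point (JCSP) algorithm computes
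\begin{equation}\label{eq:alg}
\begin{aligned}
\yb_t&=M_t^{-1}\Big(\sum_{r<t}w_{rt}\ub_r+\zb_{t-1}\Big),\\
\Qb_t&=\Cb(\Qb_{t-1},\Db_t/\theta),\qquad \Db_t:=\Jb(\yb_t)-\Jb(\yb_{t^-}),\\
\bb_t&=\hat\hb+\Sum_0\big(\hb_t(\zb_{t-1})-\hat\hb\big),\\
\lamb_t&=\arg\max_{\lamb\in\Lambda}\Big\{(\cb_{t-1}+\bb_t)^\top\lamb-\tfrac W2\|\lamb\|_{\Qb_t}^2\Big\},\\
\zb_t&=\Pi\big(\zb_{t-1}-W^{-1}\Sum(\Jb(\yb_t)^\top\lamb_t)\big),\\
\ab_t&=\Sum_0\big(\Jb(\yb_t)(\zb_t-\zb_{t-1})\big),\\
\cb_t&=\cb_{t-1}+\bb_t+\ab_t,\\
\ub_t&=\yb_t+M_t^{-1}(\zb_t-\zb_{t-1}).
\end{aligned}
\end{equation}
The next stage receives
\begin{equation}\label{eq:restart}
\xb^{s+1}=\xb^s+R_s\ub_T,\qquad \Qb_{-1}^{\rm new}=\Ib+\Qb_T/16,\qquad \hat\hb^{\rm new}=4\bb_T .
\end{equation}

Every agent runs its own copy of \eqref{eq:alg}, and the copies agree. Each argument of $\Sum$ is a sum of locally computable terms, with the common vector $\hat\hb$ subtracted by agent $1$. The states $\zb_t$ and $\lamb_t$ are primal and dual, and $\ub_t$ is the accelerated average. The only $d$-vector transmitted in a step is the Lagrangian gradient $\Jb(\yb_t)^\top\lamb_t$. The estimate $\xb_{i,k}$ of agent $i$ in communication round $k$ is the center of the current stage.

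\begin{theorem}\label{th:up}
For Problem \eqref{eq:P}, let Assumption \ref{as:1} hold and let $\delta\in(0,1/2)$. With probability at least $1-\delta$, JCSP has all of the following properties.
\begin{itemize}
\item[i)] $\|\xb^s-\xb^*\|\le2^{-s}\sqrt\kappa R$ for every $s\ge0$.
\item[ii)] For every $S\ge1$, the first $S$ stages use $\Oc(ST\log(2d))$ modular sums, whose total number of entries is
\begin{equation}\label{eq:count}
\Oc\Big(ST\Big(d+m\log\frac{ST}{\delta}\Big)+m^2(S+\mathsf b)\Big).
\end{equation}
\item[iii)] If $m\le d$, then for every $\epsilon\in(0,1/2]$ all agents are within $\epsilon R$ of $\xb^*$ after
\[
\Ot\big((d\sqrt\kappa+m^2)\log(1/\epsilon)\big)\quad\text{bits per link.}
\]
With one $\mathsf b$-bit symbol per link and round, this takes $\Ot\big(((d+\mathrm{diam}\,\mathrm G)\sqrt\kappa+m^2)\log(1/\epsilon)\big)$ rounds, and $\|\xb_{i,k}-\xb^*\|^2=\Oc(\beta^k)$ for some $\beta\in(0,1)$.\hfill$\square$
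\end{itemize}
\end{theorem}

\subsection{Lower Bounds for Saddle-Point Algorithms}
We now consider all algorithms that use the same kind of information as JCSP.

\begin{definition}[Saddle-point algorithm]\label{def:sp}
A saddle-point algorithm learns about \eqref{eq:P} only through two kinds of exact queries, chosen adaptively and possibly at random.
\begin{itemize}
\item[i)] A primal query $(\xb,\nub)\in\R^d\times\R^m$ returns $\nabla_\xb\LL(\xb,\nub)$ and costs $d$.
\item[ii)] A dual query $(\xb,\vb)\in\R^d\times\R^d$ returns $\gb(\xb)+\gb'(\xb)\vb$ and costs $m$.
\end{itemize}
Query counts and costs are taken in the worst case over problems and random choices.\hfill$\square$
\end{definition}

With exact sums in place of $\Sum$, JCSP is such an algorithm. Indeed, the primal query $(\xb,\zero)$ gives the first row of $\Fb'(\xb)$, and two dual queries give $\gb'(\xb)\vb$. Values of $f$ do not affect $\lamb_t$, since the first entry of $\lamb$ is constant on $\Lambda$. The proof of Theorem \ref{th:up} applies to exact sums. Stopping the algorithm when its budget is spent therefore gives worst-case cost \eqref{eq:count}.

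\begin{theorem}\label{th:low}
There are absolute constants $c,C>0$ with the following property. Let $C\le m\le d$ and $C\le\kappa\le d^2$. Consider the problems \eqref{eq:P} with quadratic $f$ and linear equality constraints that satisfy Assumption \ref{as:1} with $\mu=R=1$, $L=\kappa$ and $B=H=2000d^2$. Suppose that, on each of them, a saddle-point algorithm returns a point within $1/(50\sqrt d)$ of $\xb^*$ with probability at least $2/3$.
\begin{itemize}
\item[i)] It makes at least $cm$ queries and at least $c\sqrt\kappa$ primal queries. Its cost is at least $\frac c2(d\sqrt\kappa+m^2)$.
\item[ii)] If it is deterministic, its cost is also at least $cmd$.\hfill$\square$
\end{itemize}
\end{theorem}

\begin{remark}\rm
On this class $\log\Gamma$ and $\log(1/\epsilon)$ are $\Oc(\log d)$, so \eqref{eq:count} matches part i) up to a power of $\log d$. Theorem \ref{th:low} does not cover arbitrary protocols, such as those that transmit only part of an answer. Nor does it show that $m^2$ must be multiplied by $\log(1/\epsilon)$. For two agents, every protocol needs $\Omega(d\log(1/\epsilon))$ bits for small $\epsilon$ \cite{TL,AK}. Theorem \ref{th:up} matches this unrestricted bound, up to the factors hidden in $\Ot$, when $\kappa=\Oc(1)$ and $m\le\sqrt d$.\hfill$\square$
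\end{remark}

\section{Conclusion}
We have designed a compressor for the constraints of a distributed strongly convex problem. Under Assumption \ref{as:1} and with common randomness, it gives linear convergence with high probability for local and coupled smooth convex constraints. Apart from logarithms, $m\le d$ constraints add $m^2$ bits per link and digit to the cost $d\sqrt\kappa$ of unconstrained acceleration. For the saddle-point algorithms and parameters of Theorem \ref{th:low}, both terms are necessary, and the cost $md$ can be avoided only by randomization. Natural next steps are to extend these lower bounds to arbitrary protocols, to treat time-varying graphs, and to reduce the constants to a practical size.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma \ref{lem:C}}
\subsubsection{Number of Columns}
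The widths double, and a trial with $q\ge d$ is final and has $d$ columns. This gives the bounds $2+\log_2d$ and $3d$. A single trial has at most $q_0$ columns. If there are several trials, let $\bar q$ be the width of $\overline\Yb$. The total number of columns is then at most $4\bar q$. Since $\sigma_{\bar q/16}(\overline\Yb)>1$,
\[
\det\Qb^+/\det\Qb\ge\det(\Ib+\overline\Yb\,\overline\Yb^\top)\ge2^{\bar q/16}.
\]
This proves \eqref{eq:cols}.

\subsubsection{One Gaussian Trial}
We use two standard consequences of Gordon's comparison theorem and Gaussian concentration \cite{Gor,DS}. Write $s_{\min}(\Xb):=\min_{\|\vb\|=1}\|\Xb\vb\|$. Let $\mathbf G$ be an $a\times b$ standard Gaussian matrix and let $\tau>0$. Each of the four inequalities below fails with probability at most $e^{-\tau^2/2}$:
\begin{gather}
s_{\min}(\mathbf G)\ge\sqrt a-\sqrt b-\tau,\qquad \|\mathbf G\|\le\sqrt a+\sqrt b+\tau,\label{eq:G1}\\
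s_{\min}(\Xb\mathbf G)\ge\omega-(\sqrt b+\tau)\|\Xb\|,\qquad \|\Xb\mathbf G\|\le\omega+(\sqrt b+\tau)\|\Xb\|.\label{eq:G2}
\end{gather}
Here $\Xb$ is any fixed matrix with $a$ columns, and $\omega=\mathbb E\|\Xb\bm\gamma\|$ for a standard Gaussian vector $\bm\gamma$.

Let $\Mb=\Qb^{-1/2}\Db$, $q<d$ and $j=q/16$. Split $\Mb=\Mb_1+\Mb_2$, where $\Mb_1$ consists of the first $j$ terms of a singular value decomposition. Each of $\Mb_1,\Mb_2$ is $\Mb$ multiplied on the left by an orthogonal projection. With probability at least $1-5e^{-q/32}$,
\begin{gather}
\|\Om^\top\Mb_1^\top\etab\|\ge\tfrac12\|\Mb_1^\top\etab\|\ \ \text{for all }\etab,\qquad
\|\Mb_2\Om\|\le s_{\min}(\Mb_2\Om)+4\|\Mb_2\|,\label{eq:E1}\\
\|\Om\|\le3\sqrt d,\qquad \|\Om^\top\Db^\top\lamb^*\|\le2\|\Db^\top\lamb^*\|.\label{eq:E2}
\end{gather}
The first inequality is \eqref{eq:G1} with $(a,b,\tau)=(q,j,\sqrt q/4)$, applied on a $j$-dimensional subspace containing the range of $\Mb_1^\top$. The second and third follow from \eqref{eq:G2} and \eqref{eq:G1} with $\tau=\sqrt q$. The fourth follows from $\Pr(\chi_q^2>4q)\le e^{-q/2}$.

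Put $\sigma=\sigma_j(\Mb\Om)$. The first inequality of \eqref{eq:E1} gives
\[
\|\Mb_2\|\le\sigma_j(\Mb_1)\le2\sigma_j(\Mb_1\Om)\le2\sigma .
\]
Also $s_{\min}(\Mb_2\Om)\le s_{\min}(\Mb\Om)\le\sigma$, so $\|\Mb_2\Om\|\le9\sigma$. Hence, for all $\etab$,
\begin{equation}\label{eq:emb}
\|\Mb^\top\etab\|\le2\|\Om^\top\Mb_1^\top\etab\|+2\sigma\|\etab\|\le2\|(\Mb\Om)^\top\etab\|+20\sigma\|\etab\| .
\end{equation}

\subsubsection{The Output}
By a union bound over $q=2^iq_0$, the inequalities \eqref{eq:E1} and \eqref{eq:E2} hold in all Gaussian trials with probability at least $1-10e^{-q_0/32}$. The inequalities \eqref{eq:E2} also hold for $\Om=\Ib_d$. All sums are then in range, because $\|\Mb\Om\|\le240\sqrt d\,U$. Thus $\|\Yb-\Mb\Om\|\le\xi$ in every trial.

Let $\etab=\Qb^{1/2}\lamb$. If the last trial is Gaussian, then $\sigma\le1+\xi$, and \eqref{eq:emb} gives
\[
\|\Db^\top\lamb\|=\|\Mb^\top\etab\|\le2\|\Yb^\top\etab\|+21\|\etab\| .
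\]
The same bound is immediate if the last trial has $\Om=\Ib_d$. The Cauchy--Schwarz inequality and $2^2+21^2\le22^2$ give \eqref{eq:C1}. Finally, every trial satisfies
\[
\|\Yb^\top\etab\|^2\le2\|\Om^\top\Db^\top\lamb\|^2+2\xi^2\|\lamb\|_\Qb^2 .
\]
Adding this for the last two trials and using \eqref{eq:E2} gives \eqref{eq:C2} and \eqref{eq:C3}.\hfill$\square$

\subsection{Proof of Theorem \ref{th:up}}
Let $\lamb^*:=[1;\nub^*]/B$. Call a use of $\Cb$ \emph{bad} if the hypotheses of Lemma \ref{lem:C} hold but one of \eqref{eq:C1}--\eqref{eq:C3} fails. The arguments of each use are determined before its Gaussian matrices are drawn. The probability that some use is bad is therefore at most
\[
\sum_{s\ge0}\frac{10(T+1)\delta}{40T(s+1)^2}\le\delta .
\]
From now on, assume that no use is bad.

\subsubsection{The Rescaled Problem}
Fix a stage $s$, and define
\[
\ub^*:=(\xb^*-\xb^s)/R_s,\qquad f^*:=f(\xb^*)/(\mu R_s^2),\qquad \phi(\ub):=\lamb^{*\top}\hb(\ub)-f^* .
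\]
By Assumption \ref{as:1}, $\phi$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and has minimum $0$ at $\ub^*$. The map $\Jb$ is $\Gamma$-Lipschitz. For $\lamb\in\Lambda$, the function $\lamb^\top\hb$ is convex and $\lamb^\top\hb(\ub^*)\le f^*$. The points $\ub_t,\yb_t,\zb_t$ lie in the unit ball, since $\yb_t$ and $\ub_t$ are convex combinations of points already in it.

We prove by induction on $s$ that each stage starts with
\begin{equation}\label{eq:inv}
\phi(\zero)\le\tfrac12,\quad \|\lamb^*\|^2_{\Qb_{-1}}\le2,\quad
\|\Qb_{-1}^{-1/2}\Jb(\zero)\|\le80U,\quad \|\hb(\zero)-\hat\hb\|_{\Qb_{-1}^{-1}}\le80U .
\end{equation}
The first inequality implies $\|\ub^*\|\le1$, which is part i) of the theorem. For $s=0$, we have $\phi(\zero)\le LR^2/(2\mu R_0^2)=1/2$, $\|\lamb^*\|\le1$, $\|\Jb(\zero)\|\le\Gamma$ and $\|\hb(\zero)\|\le\Gamma$. So \eqref{eq:inv} holds. Assume now that it holds at stage $s$.

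\subsubsection{The Metric and the Ranges of the Sums}
Lemma \ref{lem:C} applies at $t=0$ by \eqref{eq:inv}. It applies at $t\ge1$ because $\Qb_{t-1}\succeq\Ib$ and $\|\Db_t\|\le2\Gamma$. Note that $\|\Db_0^\top\lamb^*\|^2=\|\nabla\phi(\zero)\|^2\le2\kappa\phi(\zero)\le\kappa$ and $(1+4\xi^2)^{T+1}\le2$. By \eqref{eq:C2}, $\|\lamb^*\|^2_{\Qb_0}\le5$. Thus $\lamb^*\in\Lambda$, and the stage does not halt. Put
\[
\rho:=\frac1{4\kappa\ell}\sum_{t=1}^T\|\Db_t^\top\lamb^*\|^2 .
\]
Iterating \eqref{eq:C2} gives
\begin{equation}\label{eq:QT}
\|\lamb^*\|^2_{\Qb_T}\le2\Big(2+\frac{16}{\theta^2}(\kappa+4\kappa\ell\rho)\Big)\le5+\rho .
\end{equation}

The chain $t,t^-,(t^-)^-,\dots,0$ has at most $\ell$ elements, and the matrices $\Db_r$ along it add up to $\Jb(\yb_t)$. Since $\Qb_t$ is nondecreasing, \eqref{eq:C1} and \eqref{eq:par} give
\begin{equation}\label{eq:cover}
\|\Qb_t^{-1/2}\Jb(\yb_t)\|\le22\ell\theta\le W/2 .
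\end{equation}
Similarly, \eqref{eq:C1} at $t=0$ and $\Qb_0\succeq\Ib$ give
\begin{equation}\label{eq:U}
\|\Qb_0^{-1/2}\Jb(\ub)\|\le22\theta+\Gamma\le U\qquad\text{for }\|\ub\|\le1 .
\end{equation}
By \eqref{eq:inv}, \eqref{eq:U} and $\|\lamb_t\|_{\Qb_0}\le3$, the arguments of $\Sum$ in the updates of $\bb_t$, $\zb_t$ and $\ab_t$ have norms at most $83U$, $3U$ and $2U$. These sums are in range. By \eqref{eq:err}, the errors in $\bb_t$ and $\ab_t$ are at most $\xi$ in the norm $\|\cdot\|_{\Qb_0^{-1}}$, and the error in the gradient is at most $\xi$. With $\vb_t:=\zb_t-\zb_{t-1}$, it follows that
\begin{equation}\label{eq:noise}
\big|\lamb^\top(\bb_t+\ab_t-\hb_t(\zb_t))\big|\le6\xi\ \ \text{for }\lamb\in\Lambda,\qquad
\|\ab_t\|_{\Qb_t^{-1}}\le\tfrac W2\|\vb_t\|+\xi .
\end{equation}

\subsubsection{Averaging over Dyadic Time Scales}
The last term of the next inequality pays for the growth of the metric in \eqref{eq:QT}.

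\begin{lemma}\label{lem:avg}
The iterates of \eqref{eq:alg} satisfy
\[
M_T\phi(\ub_T)\le2W\phi(\zero)+\sum_{t=1}^T\big(\lamb^{*\top}\hb_t(\zb_t)-f^*\big)+\frac\kappa W\sum_{t=1}^T\|\vb_t\|^2-W\rho .
\]
\end{lemma}

{\em Proof:} Set $M_0:=2W$. We first check that
\begin{equation}\label{eq:flow}
\sum_{t>r}w_{rt}=M_r\qquad(0\le r<T).
\end{equation}
For $r=0$, this holds because $\{1,\dots,T\}$ contains $\ell$ powers of two. For $0<r<T$, a power $2^j$ divides $r+2^j$ exactly when it divides $r$, and in that case $r+2^j\le T$. So both sides of \eqref{eq:flow} equal $W+r+n_rW/\ell$, where $n_r$ is the number of powers of two dividing $r$. Note also that $M_t\ge W+t$ for all $t$.

Let $\phi_t(\ub):=\lamb^{*\top}\hb_t(\ub)-f^*$ be the linearization of $\phi$ at $\yb_t$. We have $M_t\ub_t=\sum_{r<t}w_{rt}\ub_r+\zb_t$ and $\ub_t-\yb_t=\vb_t/M_t$. Smoothness of $\phi$ therefore gives
\begin{equation}\label{eq:desc}
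M_t\phi(\ub_t)\le\sum_{r<t}w_{rt}\phi_t(\ub_r)+\phi_t(\zb_t)+\frac{\kappa}{2M_t}\|\vb_t\|^2 .
\end{equation}
By \cite[Theorem 2.1.5]{Nes} and the inequality $\|\ab\|^2\ge\frac12\|\ab+\bb\|^2-\|\bb\|^2$,
\begin{align*}
\phi_t(\ub_r)&\le\phi(\ub_r)-\frac1{2\kappa}\|\nabla\phi(\ub_r)-\nabla\phi(\yb_t)\|^2\\
&\le\phi(\ub_r)-\frac1{4\kappa}\|\nabla\phi(\yb_r)-\nabla\phi(\yb_t)\|^2+\frac\kappa2\|\ub_r-\yb_r\|^2 .
\end{align*}
Insert this into \eqref{eq:desc} and sum over $t$. By \eqref{eq:flow}, the values $\phi(\ub_r)$ with $0<r<T$ cancel. The terms $\frac\kappa2\|\ub_r-\yb_r\|^2$ contribute $\sum_{0<r<T}\kappa\|\vb_r\|^2/(2M_r)$. Among the negative terms, keep only those with $r=t^-$. Since $w_{t^-t}\ge W/\ell$ and $\nabla\phi(\yb_t)-\nabla\phi(\yb_{t^-})=\Db_t^\top\lamb^*$, their sum is at most $-W\rho$.\hfill$\square$

\subsubsection{Convergence of JCSP}
Let $V_t:=\max_{\lamb\in\Lambda}\{\cb_t^\top\lamb-\frac W2\|\lamb\|_{\Qb_t}^2\}$, so that $V_0\le0$. The function maximized by $\lamb_t$ is $W$-strongly concave in $\|\cdot\|_{\Qb_t}$, and $\Lambda$ is convex. Hence, for $\lamb\in\Lambda$,
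\[
\cb_t^\top\lamb-\tfrac W2\|\lamb\|^2_{\Qb_t}\le
\cb_t^\top\lamb_t-\tfrac W2\|\lamb_t\|^2_{\Qb_t}+\ab_t^\top(\lamb-\lamb_t)-\tfrac W2\|\lamb-\lamb_t\|^2_{\Qb_t}.
\]
The last two terms add up to at most $\|\ab_t\|^2_{\Qb_t^{-1}}/(2W)$. Using $\Qb_t\succeq\Qb_{t-1}$ and \eqref{eq:noise}, we get
\begin{equation}\label{eq:dual}
V_t\le V_{t-1}+\lamb_t^\top\hb_t(\zb_t)+\tfrac W4\|\vb_t\|^2+7\xi .
\end{equation}
Convexity gives $\lamb_t^\top\hb_t(\ub^*)\le\lamb_t^\top\hb(\ub^*)\le f^*$. With the optimality condition of the projection that defines $\zb_t$, this yields
\begin{equation}\label{eq:primal}
\begin{aligned}
\lamb_t^\top\hb_t(\zb_t)-f^*&\le\lamb_t^\top\Jb(\yb_t)(\zb_t-\ub^*)\\
&\le\tfrac W2\big(\|\zb_{t-1}-\ub^*\|^2-\|\zb_t-\ub^*\|^2-\|\vb_t\|^2\big)+2\xi .
\end{aligned}
\end{equation}
Summing \eqref{eq:dual} and \eqref{eq:primal}, with $T\xi=1$ and $\|\ub^*\|\le1$, gives
\[
V_T\le Tf^*+\tfrac W2-\tfrac W4\sum_{t}\|\vb_t\|^2+9 .
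\]
On the other hand, $\lamb^*\in\Lambda$, so \eqref{eq:QT} and \eqref{eq:noise} give
\[
V_T\ge\sum_t\lamb^{*\top}\hb_t(\zb_t)-6-\tfrac W2(5+\rho).
\]
Combine these two bounds with Lemma \ref{lem:avg}. Since $\kappa/W\le W/4$, $\phi(\zero)\le1/2$ and $W\ge15$,
\begin{equation}\label{eq:key}
M_T\phi(\ub_T)+\tfrac W2\rho\le4W+15\le5W .
\end{equation}
Both terms on the left are nonnegative, and $M_T\ge40W$. Thus $\phi(\ub_T)\le1/8$ and $\rho\le10$.

It remains to check \eqref{eq:inv} for the next stage, whose data are $\hb^{\rm new}(\ub)=4\hb(\ub_T+\ub/2)$. First, $\phi^{\rm new}(\zero)=4\phi(\ub_T)\le1/2$. Second, \eqref{eq:restart} and \eqref{eq:QT} give $\|\lamb^*\|^2_{\Qb_{-1}^{\rm new}}\le1+15/16$. Third, $\Qb_{-1}^{\rm new}\succeq\Qb_0/16$ and $\Jb^{\rm new}(\zero)=2\Jb(\ub_T)$, so the third quantity in \eqref{eq:inv} is at most $8U$ by \eqref{eq:U}. Finally, \eqref{eq:U} gives
\[
\|\hb(\ub_T)-\bb_T\|_{\Qb_0^{-1}}\le U\|\ub_T-\yb_T\|+U\|\zb_{T-1}-\yb_T\|+\xi\le5U,
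\]
so the fourth quantity is at most $4\cdot4\cdot5U=80U$. This completes the induction and proves part i).

\subsubsection{Communication of JCSP}
A stage has $T+1$ uses of $\Cb$ and $3T$ other sums. The latter have $T(d+2m+2)$ entries in total. Lemma \ref{lem:C} gives the stated number of sums. By \eqref{eq:cols}, the uses of $\Cb$ in the first $S$ stages transmit at most
\begin{equation}\label{eq:tot}
\Oc\Big(ST\log\frac{ST}\delta\Big)+64\sum_{s<S}\log_2\frac{\det\Qb_T^{(s)}}{\det\Qb_{-1}^{(s)}}
\end{equation}
columns of $m+1$ entries each, where the superscript denotes the stage. The initial determinant is $1$, and each restart \eqref{eq:restart} lowers $\log_2\det$ by at most $4(m+1)$. So the sum in \eqref{eq:tot} is at most $(m+1)\big(4S+\log_2\|\Qb_T^{(S-1)}\|\big)$.

From $\|\Jb^{\rm new}(\zero)\|\le2\|\Jb(\zero)\|+2\Gamma$ we get $\|\Db_0\|\le3\cdot2^s\Gamma$ in stage $s$. By \eqref{eq:C3},
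\[
\|\Qb_T^{(s)}\|\le2\|\Qb_{-1}^{(s)}\|+72d\,\Gamma^2(9\cdot4^s+4T),\qquad
\|\Qb_{-1}^{(s+1)}\|\le1+\|\Qb_T^{(s)}\|/16 .
\]
Hence $\|\Qb_T^{(s)}\|=\Oc(4^sdT\Gamma^2)$, and the sum in \eqref{eq:tot} is $\Oc(m(S+\mathsf b))$. This proves part ii).

For part iii), take $S=\lceil\log_2(\sqrt\kappa/\epsilon)\rceil$ and use the costs stated after Definition \ref{def:sum}. By the bound $3d$ in \eqref{eq:cols}, the number of rounds in a stage is bounded independently of $s$. Part i) then gives $\|\xb_{i,k}-\xb^*\|^2=\Oc(\beta^k)$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:low}}
\subsubsection{Products with a Wishart Matrix}
Let $\mathcal W(p,r)$ be the law of $\Xb\Xb^\top$, where $\Xb$ is a $p\times r$ standard Gaussian matrix. We use two classical facts \cite[Chapter 3]{Mui} about $\Zb\sim\mathcal W(p,r)$. First, $\mathbb E\operatorname{tr}\Zb^{-1}=p/(r-p-1)$ if $r\ge p+2$. Second, for $r\ge1$ and a fixed unit vector $\vb$,
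\begin{equation}\label{eq:bart}
\Zb=(\sqrt a\,\vb+\bm\gamma)(\sqrt a\,\vb+\bm\gamma)^\top+\Zb_1 .
\end{equation}
Here $a\sim\chi^2_r$, the vector $\bm\gamma$ is standard Gaussian on $\vb^\perp$, the matrix $\Zb_1$ has law $\mathcal W(p-1,r-1)$ on $\vb^\perp$, and the three are independent. This follows by rotating $\R^r$ so that $\Xb^\top\vb$ lies on the first axis.

\begin{lemma}\label{lem:W}
Let an adaptive randomized algorithm compute at most $k\le p-2$ products of $\Zb$ with vectors. The laws of its output under $\Zb\sim\mathcal W(p,p+2)$ and $\Zb\sim\mathcal W(p,p-2)$ are within $\sqrt{2k/(p-1)}$ in total variation.
\end{lemma}

{\em Proof:} We may assume that there are exactly $k$ query vectors and that they are orthonormal. Apply \eqref{eq:bart} successively. After $t$ products, $\Zb$ is a known matrix plus a remainder whose conditional law is $\mathcal W(p-t,r-t)$ on the orthogonal complement of the queries. The output is thus a function, the same for both values of $r$, of independent variables. These are the random seed, some standard Gaussians, and $a_t\sim\chi^2_{r-t}$ for $0\le t<k$.

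The geometric mean of the densities of $\chi^2_{j+2}$ and $\chi^2_{j-2}$ is $\sqrt{1-2/j}$ times the density of $\chi^2_j$. The Hellinger affinity $\alpha$ of the two joint laws therefore satisfies
\[
\alpha^2=\prod_{j=p-k+1}^{p}\frac{j-2}{j}=\frac{(p-k)(p-k-1)}{p(p-1)}\ge1-\frac{2k}{p-1}.
\]
The total variation distance is at most $\sqrt{1-\alpha^2}$.\hfill$\square$

\subsubsection{Randomized Algorithms}
Let $p\ge16$ and $\Zb\sim\mathcal W(p,r)$ with $r=p\pm2$. Let $\Zb^\dagger$ be the pseudoinverse and $\Pb$ the projection onto $\ker\Zb$. With probability at least $0.97$,
\begin{equation}\label{eq:typ}
\|\Zb\|\le16p,\qquad \|\Zb^\dagger\eb_1\|\le10^3\sqrt p,\qquad
\|\Pb\eb_1\|\ge\frac1{10\sqrt p}\ \text{ if }r=p-2 .
\end{equation}
Indeed, the first bound fails with probability at most $e^{-8}$ by \eqref{eq:G1}. For the second, $\mathbb E\operatorname{tr}\Zb^\dagger\le p$ in both cases, as $\Xb\Xb^\top$ and $\Xb^\top\Xb$ have the same nonzero eigenvalues. Given the spectrum, rotation invariance bounds the mean of $\|\Zb^\dagger\eb_1\|^2$ by $(\operatorname{tr}\Zb^\dagger)^2/p$. Two uses of Markov's inequality bound the failure probability by $0.02$. For the third, $\|\Pb\eb_1\|^2$ has the $\mathrm{Beta}(1,(p-2)/2)$ law, so the failure probability is at most $0.005$.

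Let $\Zb$ act on the first $p$ coordinates of $\xb$, and consider two families of problems.
\begin{itemize}
\item[a)] Take $p=m$, $f(\xb)=\frac12\|\xb-\eb_1\|^2$ and $\gb(\xb)=\Zb\xb$. Then $\xb^*=\Pb\eb_1$ and $\nub^*=\Zb^\dagger\eb_1$. Each query is answered with one product.
\item[b)] Take $p=\lfloor\sqrt\kappa/1000\rfloor$, $f(\xb)=\frac12\|\xb-\eb_1\|^2+10^4p\,\xb^\top\Zb\xb$ and $\gb\equiv\zero$. Then $\xb^*=(\Ib+2\cdot10^4p\,\Zb)^{-1}\eb_1$ and $\nub^*=\zero$. A primal query is answered with one product, and a dual query with none.
\end{itemize}
For large $C$, both have $16\le p\le d$. Under \eqref{eq:typ}, both belong to the class of the theorem. In both, $\|\xb^*\|\le1/(20\sqrt p)$ if $r=p+2$, and $\|\xb^*\|\ge1/(10\sqrt p)$ if $r=p-2$.

Let $k$ be the worst-case number of products that the algorithm needs on the members of the family lying in the class, and stop it if it exceeds this number. Comparing the norm of its output with $3/(40\sqrt p)$ identifies $r$ with probability at least $0.97\cdot\frac23>\frac58$ in each case. The two output laws are thus at least $1/4$ apart, and Lemma \ref{lem:W} gives $k\ge(p-1)/32$. Family a) gives the bound $cm$, and family b) gives $c\sqrt\kappa$. Since every query costs at least $m$, part i) follows.

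\subsubsection{Deterministic Algorithms}
Let $p=\lfloor m/4\rfloor$. For orthonormal vectors $\ub_1,\dots,\ub_p\in\R^m$ and orthonormal vectors $\wb_1,\dots,\wb_p\in\R^d$, put $\ub_{p+1}=\zero$ and
\[
f(\xb)=\tfrac12\|\xb\|^2,\qquad \gb(\xb)=\Ab_p\xb-\ub_1/\sqrt p,\qquad \Ab_t:=\sum_{j\le t}(\ub_j-\ub_{j+1})\wb_j^\top .
\]
Then $\xb^*=p^{-1/2}\sum_j\wb_j$ and $\nub^*=-p^{-1/2}\sum_j(p+1-j)\ub_j$. Since $\|\xb^*\|=1$, $\|\nub^*\|\le p$ and $\|\Ab_p\|\le2$, the problem belongs to the class.

Suppose that the cost is always less than $pd$. Then there are fewer than $p$ primal queries and fewer than $d/4$ dual queries. We fix $\ub_1$ and choose the other vectors during the run. At the $t$-th primal query, choose $\ub_{t+1}$ orthogonal to $\ub_1,\dots,\ub_t$ and to all multipliers queried so far, including the current one. Choose $\wb_t$ orthogonal to $\wb_1,\dots,\wb_{t-1}$ and to all vectors $\xb+\vb$ from earlier dual queries. Answer this query, and the dual queries up to the next primal one, using $\Ab_t$ in place of $\Ab_p$. Before the first primal query, use $\Ab_0=\zero$.

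Continue until the algorithm stops or is about to exceed its budget. Then choose the remaining $\ub_j$ orthogonal to all queried multipliers. Choose the remaining $\wb_j$ orthogonal to all vectors $\xb+\vb$ and to the output, if there is one. These choices are possible because $2p\le m$ and $p+d/4+1\le d$.

All answers agree with the completed problem. The algorithm therefore stopped within its budget, with some output $\hat\xb$. The vector $\wb_p$ was chosen after that, so
\[
\|\hat\xb-\xb^*\|\ge|\wb_p^\top\xb^*|=p^{-1/2}>1/(50\sqrt d),
\]
a contradiction. The cost is thus at least $\lfloor m/4\rfloor d$, which proves part ii).\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282.
\end{thebibliography}

\end{document}
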